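# Splicing systems: sparse duals and integer decomposition for switching paths polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce splicing systems, a class of linear systems whose polyhedra properly include all switching paths polyhedra of Hoffman and Gröflin and the coflow polyhedra. These systems are box totally dual integral, and an integer optimal dual solution can be found on linearly independent inequalities. For integer data, the sum of the polyhedron and any orthant has the integer Carathéodory property. Under a further condition, called separability, so has the polyhedron itself. Separability holds in Hoffman's model and for those families of Gröflin in which opposite entries cancel only at the switching element. For splicing systems in general it cannot be omitted.

## 1. Introduction

Let $S_a$, $a\in A$, be the edge sets of the $s$–$t$ paths of a digraph with edge set $U$, let $r\equiv 1$, and consider

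$$\{x\in\mathbf R^U_+ : x(S_a)\ge r(a),\ a\in A\}. \tag{1.1}$$

Two min-max theorems are attached to this polyhedron. The one on packing paths expresses that its system is totally dual integral (tdi). The one on packing cuts expresses that it has the integer decomposition property.

The first theorem has been generalized repeatedly. Hoffman [11] proved it for abstract paths closed under switching, with $r$ supermodular. Gröflin [9, Theorem 2.8] admitted $0,\pm1$-vectors and bounds on the variables, and asked for a model that also contains the coflow polyhedra [3]. Gaillard's switchdec polyhedra [6] have box tdi systems and include the coflow polyhedra and most of Gröflin's. Martens and McCormick [14] gave a polynomial algorithm for Hoffman's model.

Less is known about the second theorem. Sebő [18] derived integer decomposition for coflow polyhedra from the fact that they are projections of polyhedra with totally unimodular systems. Gijswijt and Regts [7] sharpened this to the integer Carathéodory property. Abstract paths, however, need not behave like those of a digraph [12], and the switching axioms supply no such projection. For them the closest results are due to Matuschke. His decomposition of marginals [15, Theorem 4] yields the packing of cuts in Hoffman's model when $r\equiv1$, and [16] treats supermodular hitting probabilities, which are at most 1. We know of no decomposition theorem for a general supermodular $r$.

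Here Gröflin's theorem is improved in both hypothesis and conclusion. The switching axioms are replaced by an alternative: two paths can either be spliced exactly, or the sum of their inequalities follows from lighter inequalities, whose shape is arbitrary. From this we obtain integer dual optima with linearly independent support and, for integer data, the integer Carathéodory property of the dominant in every orthant direction. Both conclusions hold for all of Gröflin's polyhedra. The integer Carathéodory property of the polyhedron itself is proved under an additional condition, which every example in [9] satisfies. We do not decide whether Gröflin's polyhedra need this condition, and we do not claim that our class contains Gaillard's.

Section 2 contains the definitions and the main theorem, and Section 3 its applications. Section 4 provides five lemmata, from which the proofs are assembled in Section 5.

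## 2. Splicing systems

Let $U$ be a set of $n\ge1$ *elements*. For $f\in\mathbf R^U$, write $sf$ for the support and $f^+,f^-\ge0$ for the positive and negative parts. A *box* is a nonempty set $B=\{x\in\mathbf R^U:\ell\le x\le u\}$, infinite bounds being allowed. It is *integer* if its finite bounds are.

Let $(T,A)$ be a finite digraph, possibly with loops and parallel arcs. We call its nodes *terminals* and its arcs *paths*. A path $a$ has a tail $\alpha(a)$ and a head $\beta(a)$. It carries a vector $f(a)\in\{0,\pm1\}^U$, a linear order $<_a$ of $sf(a)$, and a number $r(a)$. For $K\subseteq A$, let $f(K)$ and $r(K)$ be the sums over $K$. We study the system

$$f(K)x\ge r(K)\ \text{ for all directed circuits } K \text{ of } (T,A),\qquad \ell\le x\le u, \tag{2.1}$$

and denote its solution set by $P$. With a single terminal, (2.1) is simply $f(a)x\ge r(a)$ for $a\in A$, together with $x\in B$.

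The *slack* of $a$ at $z=(x,\pi)\in\mathbf R^U\times\mathbf R^T$ is

$$\sigma_a(z)=f(a)x+\pi_{\alpha(a)}-\pi_{\beta(a)}-r(a).$$

The point $z$ is *feasible* if $x\in B$ and all slacks are nonnegative. Paths of slack zero are *tight*. Arc lengths admit a potential exactly when there is no negative circuit, so $x\in P$ if and only if $(x,\pi)$ is feasible for some $\pi$.

Two paths $a,b$ *clash at* $j$ if $f_j(a)=-f_j(b)\ne0$. For $j\in sf(a)$, let $f(a)_{<j}$ retain the entries of $f(a)$ that precede $j$, and put $f(a)_{\ge j}=f(a)-f(a)_{<j}$.

**Definition 2.1.** We call (2.1) a *splicing system* if there are weights $\omega(a)>0$, $a\in A$, such that every pair $a,b\in A$ satisfies (R) or (S).

**(R)** There are paths $c_1,\dots,c_m$, with $m\ge0$ and repetitions allowed, such that

$$\sum_t\sigma_{c_t}\le\sigma_a+\sigma_b\ \text{ on } B\times\mathbf R^T,\qquad \sum_t\omega(c_t)<\omega(a)+\omega(b).$$

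**(S)** The paths $a,b$ do not clash, and for each $j\in sf(a)\cap sf(b)$ there are paths $c$ from $\alpha(a)$ to $\beta(b)$ and $d$ from $\alpha(b)$ to $\beta(a)$ with

$$f(c)=f(a)_{<j}+f(b)_{\ge j},\qquad f(d)=f(b)_{<j}+f(a)_{\ge j},$$
$$r(c)+r(d)\ge r(a)+r(b),\qquad \omega(c)+\omega(d)\le\omega(a)+\omega(b).$$

In case (R) the pair is *reducible*, and $c_1,\dots,c_m$ is a *reduction*. In case (S) the pair *splices*, and $c,d$ are its *splices at* $j$. They satisfy $\sigma_c+\sigma_d\le\sigma_a+\sigma_b$ everywhere. Equal paths splice trivially, as do paths with disjoint supports. A splicing system remains one if $B$ is shrunk, or if a variable is replaced by its negative.

The *split system* has two copies $j',j''$ of each element $j$, both with the bounds of $j$. An entry $+1$ at $j$ is moved to $j'$ and an entry $-1$ to $j''$, keeping its place in the order. The slacks become

$$\hat\sigma_a(x',x'',\pi)=f^+(a)x'-f^-(a)x''+\pi_{\alpha(a)}-\pi_{\beta(a)}-r(a).$$

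**Definition 2.2.** A splicing system is *separable* if its split system is a splicing system whose feasible points satisfy

$$\hat\sigma_a+\hat\sigma_b\ge x'_j-x''_j\qquad\text{whenever } f_j(a)=1,\ f_j(b)=-1. \tag{2.2}$$

Call a system *monotone* if no two paths clash. A monotone splicing system is separable, because splitting only adds unused variables and (2.2) is void.

Next we restate Gröflin's model. A relation such as $i\le_a j$ is understood to include $i\in sf(a)$.

**Definition 2.3.** A system (2.1) with one terminal is a *switching system* if for all $a,b\in A$ and $j\in sf(a)\cap sf(b)$ two paths $c,d$ (the *switches at* $j$) are given such that:

- **(G1)** if $i\in sf(a)\cap sf(b)\cap sf(c)$, then $i\le_a j$ or $i\ge_b j$;
- **(G2)** for $i\in sf(c)$, $i\le_b j$ implies $f_i(c)=f_i(a)$, and $i\ge_a j$ implies $f_i(c)=f_i(b)$;
- **(G3)** $sf(c)\cap sf(d)\subseteq sf(a)\cap sf(b)$;
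- **(G4)** $f(c)+f(d)\le f(a)+f(b)$ and $r(c)+r(d)\ge r(a)+r(b)$.

Conditions (G1) and (G2) are also required with $(b,a,d)$ in place of $(a,b,c)$. Moreover, either $B\subseteq\mathbf R^U_+$ (*type 1*), or the first inequality of (G4) is always an equation (*type 2*).

The system is *cancellation-free* if, whenever $a,b$ clash at an element $i\ne j$, at least one of $f_i(c),f_i(d)$ equals $-1$.

In both types $\sigma_c+\sigma_d\le\sigma_a+\sigma_b$ on $B$. For integer data, type 1 gives the polyhedra $P_1$ of [9, Theorem 2.8], and type 2 gives the polyhedra $P_2$ after multiplying the rows by $-1$. That theorem asserts that switching systems with integer data are tdi and define integer polyhedra.

Following [7], a polyhedron $Q$ has the *integer Carathéodory property* (ICP) if, for each positive integer $k$, every integer vector in $kQ$ can be written as $\sum m_iv_i$, where the $v_i$ are affinely independent integer points of $Q$ and the $m_i$ are positive integers with sum $k$. Without affine independence this is the *integer decomposition property*. An *orthant* is a set $\{x:\varepsilon_jx_j\ge0,\ j\in U\}$ with $\varepsilon\in\{\pm1\}^U$.

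**Theorem 2.4.** *Let (2.1) be a splicing system.*

a) *For every integer $g$ such that $\min\{gx:x\in P\}$ exists, the dual program has an integer optimal solution in which the inequalities with positive multiplier, bounds included, have linearly independent coefficient vectors. The same holds for every smaller box, so (2.1) is box tdi.*

*If $r$ and $B$ are integer, then $P$ is an integer polyhedron, and moreover:*

b) *$P+O$ has the ICP for every orthant $O$;*

c) *$P$ has the ICP if the system is separable.*

**Theorem 2.5.** *Every switching system is a splicing system. If it is cancellation-free, it is separable.*

The independence statements are not automatic. The example of Bruns et al. [2] gives a tdi system for which the one in a) fails. It also gives a polytope with the integer decomposition property but without the ICP (see [7]).

## 3. Examples and applications

**3.1.** Part b) gives integer rounding, in the sense of Baum and Trotter [1], for both packing and covering. In particular, the following holds for every polyhedron of [9, Theorem 2.8].

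**Corollary 3.1.** *Let $P$ be given by a splicing system with integer data, let $w\in\mathbf Z^U$, and let $k$ be a positive integer. If $kx\le w$ for some $x\in P$, then there are $k$ integer points of $P$, at most $n+1$ of them distinct, whose sum is at most $w$. The same holds with both inequalities reversed.*

**Proof.** Decompose $w$ in $P+\mathbf R^U_+$ by b). For each point $v_i$ used, $\{x\in P:x\le v_i\}$ is a nonempty integer polyhedron. Replace $v_i$ by one of its integer points. For covering, use the opposite orthant. ∎

**3.2.** In Hoffman's model [11], the $S_a$ in (1.1) are linearly ordered sets, and $r$ is nonnegative, integer and zero on the empty set. For $j\in S_a\cap S_b$ there is a set $S_c\subseteq\{i:i\le_a j\}\cup\{i:i\ge_b j\}$, and symmetrically a set $S_d$, with $r(c)+r(d)\ge r(a)+r(b)$. This is a monotone switching system of type 1 [9, Section 3.1], so (1.1) has the ICP. Call its integer points *$r$-cuts*. Hoffman's theorem then has the following polar counterpart.

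**Corollary 3.2.** *In Hoffman's model with $r\not\equiv0$, let $w\in\mathbf Z^U_+$. The largest number of $r$-cuts, repetitions allowed, with sum at most $w$ equals*

$$\min\{\lfloor w(S_a)/r(a)\rfloor : r(a)>0\}.$$

*It is attained with at most $n+1$ distinct $r$-cuts.*

**Proof.** The minimum $k$ is clearly an upper bound. If $k\ge1$, then $w/k$ lies in (1.1), and Corollary 3.1 applies. ∎

On the dual side, a) shows that a maximum weight abstract flow with integer capacities can be chosen integer and carried by at most $n$ paths, with linearly independent incidence vectors.

**3.3.** The remaining examples of [9] use either incidence vectors of paths or alternating vectors of paths in an acyclic digraph. The former are monotone. For the latter, acyclicity puts a common node $i\ne j$ on the same side of $j$ in both paths, and the switch retains both entries at $i$. These systems are therefore cancellation-free. Thus c) applies to the convex hull of the path-closed sets, and it recovers Gröflin's theorem on partitions into convex sets ([8]; [9, Theorem 3.2]).

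**3.4.** A coflow system [3] on a digraph with node set $U$ and node weights $q$ consists of bounds and the inequalities $x(W)\le q(W)$, where $W$ ranges over the node sets of directed circuits. Take this digraph as $(T,A)$. Give each arc with tail $j$ the vector $-\chi_j$, where $\chi_j$ is the unit vector, and the number $-q_j$. Two arcs with a common element have the same tail, and are their own splices. So this is a monotone splicing system, and Theorem 2.4 contains the known box total dual integrality [3] and ICP [7] of coflows. Splicing systems thus form a common model of the kind requested in [9, Remark 5.1], with no switching family left out.

**3.5.** Take one terminal, $B=[0,1]^3$, and four arbitrarily ordered paths:

$$a_0:\ -x_1-x_2-x_3\ge-2,\qquad a_j:\ x_1+x_2+x_3-2x_j\ge0\quad(j=1,2,3).$$

The sum of two different slacks is $2x_j$ or $2-2x_j$ for some $j$. Hence all pairs of different paths are reducible with $m=0$, and this is a splicing system. Its solution set is the tetrahedron $Q$ with vertices $000,110,101,011$, a familiar polytope without the integer decomposition property (cf. [4]): the vector $111\in2Q$ is not a sum of two vertices. So separability cannot be dropped from c).

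No switching system describes $Q$, so our class of polyhedra is strictly larger than Gröflin's. Indeed, such a system would contain the four facet inequalities. By symmetry, let $a_0$ be ordered $1,2,3$. Call a path *good* if it is tight at both $110$ and $011$. Good paths satisfy $f_1=f_3$, their switches are good, and $a_0,a_2$ are good.

Let $c$ be a switch of $a_0,a_2$ at 1. Then $f_1(c)=0$ by (G2) and $f_2(c)=-1$ by (G4), so $f(c)=(0,-1,0)$. Let $c',d'$ be the switches of $a_0,c$ at 2. By (G2), $f_3(c')=0$ and $f_1(d')=0$. Then (G4) gives $f_1(c')=-1$, although $c'$ is good. This is a contradiction.

## 4. Cores and roundings

Throughout this section, (2.1) is a splicing system. For $x\in B$, let $N(x)$ be the cone of all $\nu\in\mathbf R^U$ such that $\nu_j>0$ only if $x_j=\ell_j$, and $\nu_j<0$ only if $x_j=u_j$. These are the linear functions minimized over $B$ at $x$.

The first lemma perturbs the slacks so that no reducible pair remains tight.

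**Lemma 4.1.** *Let $z=(x,\pi)$ be feasible, and let*

$$\gamma=\sum_a y_a\nabla\sigma_a+(\nu,0),\qquad y\ge0,\quad \nu\in N(x), \tag{4.1}$$

*with $y$ supported on tight paths. Then there is a function $\tau:A\to\mathbf R_+$, with zero set $C$, such that:*

(i) *the paths in $C$ are tight, and $\gamma$ has a representation (4.1) with $y$ supported on $C$;*

(ii) *$\sum_t\tau(c_t)<\tau(a)+\tau(b)$ for every reduction of a pair $a,b$, and $\tau(c)+\tau(d)\le\tau(a)+\tau(b)$ for all splices $c,d$ of $a,b$.*

*In particular, any two paths in $C$ splice, and their splices lie in $C$.*

We call $C$ a *core*.

**Proof.** Minimize $\sum\omega(a)y_a$ over all representations (4.1) on tight paths. Linear programming duality gives a vector $h$ with two properties. First, $h\cdot(\nu,0)\le0$ for all $\nu\in N(x)$. Second, $\omega'(a)=\omega(a)-h\cdot\nabla\sigma_a$ is nonnegative on tight paths and zero on the support of an optimal $y$. Put

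$$\tau(a)=\sigma_a(z)+\delta\,\omega'(a).$$

For small $\delta>0$ we have $\tau\ge0$, and (i) holds.

For a reduction, the affine function $D=\sigma_a+\sigma_b-\sum\sigma_{c_t}$ is nonnegative on $B\times\mathbf R^T$, and

$$\tau(a)+\tau(b)-\sum\tau(c_t)=D(z)+\delta\Big(\omega(a)+\omega(b)-\sum\omega(c_t)-h\cdot\nabla D\Big).$$

If $D(z)>0$, this is positive for small $\delta$. If $D(z)=0$, then $\nabla D\in N(x)\times\{0\}$, and the bracket is positive. Since $\omega>0$, there are only finitely many reductions, so one $\delta$ serves for all. For splices, the corresponding $D$ is a nonnegative constant, and the same formula applies. This proves (ii). The last assertion follows from (ii) and $\tau\ge0$. ∎

Condition (S) does not prescribe the order of a splice. The next lemma determines it in the cases we need.

**Lemma 4.2.** *Let $c$ be a splice of $a,b$ with $f(c)=f(a)_{<j}+f(b)_{\ge j}$, and suppose that $c$ splices with both $a$ and $b$. Then $<_c$ lists the elements $i<_aj$ in the order of $a$, followed by the elements $i\ge_bj$ in the order of $b$.*

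**Proof.** Two paths that splice order their common elements alike, since otherwise one of their splices would have an entry $\pm2$. Hence $c$ agrees with $a$ on $\{i:i\le_aj\}$ and with $b$ on $\{i:i\ge_bj\}$. ∎

The following network is that of Hoffman [11] and Gröflin [9, Lemma 4.1], with terminals added. The *trace* of a path $a$ with ordered support $j_1,\dots,j_m$ is the walk

$$\alpha(a),\ j_1^{\rm in},\ j_1^{\rm out},\ \dots,\ j_m^{\rm in},\ j_m^{\rm out},\ \beta(a).$$

For a core $C$, let $G_C$ be the digraph formed by the nodes and arcs of the traces of its paths.

**Lemma 4.3.** *Every directed circuit of $G_C$ is the concatenation of the traces along a directed circuit of $(T,C)$.*

**Proof.** We claim that a walk of positive length in $G_C$, which starts at a terminal and has no inner terminal, is an initial part of the trace of a path in $C$. This is clear for a single arc. Suppose that such a walk is an initial part of the trace of $a\in C$, and extend it by one arc. If the walk ends in $j^{\rm in}$, the next arc is forced and lies on the same trace. If it ends in $j^{\rm out}$, the next arc lies on the trace of some $b\in C$. By Lemmata 4.1 and 4.2, a splice of $a,b$ at $j$ lies in $C$ and has a trace beginning with the extended walk. This proves the claim.

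A circuit avoiding $T$ could be reached along a trace and then traversed. By the claim, some trace would repeat a non-terminal node, which is impossible. So every circuit meets $T$, and by the claim its terminals cut it into complete traces. ∎

We turn to rounding. For $x\in\mathbf R^U$, a vector of *phases* $p\in\mathbf R^U$ and $\theta\in\mathbf R$, put

$$x_j^\theta=\lfloor p_j+x_j+\theta\rfloor-\lfloor p_j+\theta\rfloor. \tag{4.2}$$

This is the formula of systematic sampling [13]. Related interval constructions, based on shortest path distances, are used for abstract paths in [12, 15].

On the circle $\mathbf R/\mathbf Z$, the function $\theta\mapsto x_j^\theta-\lfloor x_j\rfloor$ is the indicator of a half-open interval of length $x_j-\lfloor x_j\rfloor$ ending at $-p_j$. Hence $\lfloor x\rfloor\le x^\theta\le\lceil x\rceil$, and the mean of $x^\theta$ is $x$. For fixed phases, $x^\theta$ is nondecreasing in $x$. Also, $-x_j^\theta$ is the rounding of $-x_j$ with phase $p_j+x_j$.

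Call a polyhedron $Q$ *roundable* if every $x\in Q$ has phases for which $x^\theta\in Q$ for all $\theta$.

**Lemma 4.4.** *A roundable polyhedron has the ICP.*

**Proof.** Let $w\in kQ$ be integer, and put $x=w/k$. Among the phases with all $x^\theta\in Q$, choose $p$ so that the set $V\subseteq\mathbf R/\mathbf Z$ of all points $-p_j-x_j$ and $-p_j$ is smallest. Let $H$ be the digraph on $V$ with an arc from $-p_j-x_j$ to $-p_j$ for each $j\in U$. The set $V$ cuts the circle into $|V|$ half-open intervals, on each of which $x^\theta$ is constant. When $\theta$ passes $v\in V$, the vector $x^\theta$ changes by the row of $v$ in the node-arc incidence matrix of $H$.

Suppose that $H$ is not weakly connected. Rotate one component, by adding a common amount to its phases, until one of its nodes first meets another node. Before that moment the cyclic order of $V$ is unchanged, and so are the vectors on the intervals. At that moment some intervals disappear and the others keep their vectors. This contradicts the choice of $p$.

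So $H$ is connected, and any $|V|-1$ rows of its incidence matrix are linearly independent. The $|V|$ vectors $v_i$ taken by $x^\theta$ are therefore affinely independent. By connectivity, any two points of $V$ differ by an integer combination of the $x_j$, so the interval lengths $\lambda_i$ are multiples of $1/k$. Taking the mean gives $w=\sum(k\lambda_i)v_i$. ∎

The main step is the following. As in [16, Theorem 9], an offending path is switched with tight ones.

**Lemma 4.5.** *Let the splicing system be monotone, with $r$ and $B$ integer. Let $z=(x,\pi)$ be feasible, and suppose that every $j$ with $x_j\notin\mathbf Z$ lies in the support of a tight path. Then there are phases such that $z^\theta=(x^\theta,\lfloor\pi+\theta\mathbf 1\rfloor)$ is feasible for all $\theta$. Paths tight at $z$ are tight at every $z^\theta$.*

**Proof.** After changing the signs of some variables, we may assume that all $f(a)\ge0$. Apply Lemma 4.1 to the sum $\gamma$ of the gradients $\nabla\sigma_a$ of all tight paths. If $x_j\notin\mathbf Z$, then $\gamma_j>0$, while $\nu_j=0$ for all $\nu\in N(x)$. Hence $j$ lies in the support of a path of the core $C$. All congruences below are modulo 1.

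i) *The phases.* For $j\in sf(a)$, put $p_j(a)=\pi_{\alpha(a)}+f(a)_{<j}\,x$. Since $r$ is integer,

$$p_j(a)-\sigma_a(z)\equiv\pi_{\beta(a)}-f(a)_{\ge j}\,x. \tag{4.3}$$

If $c$ is the splice of $a,b$ at $j$ that begins like $a$, then

$$\sigma_c(z)-\sigma_b(z)\equiv p_j(a)-p_j(b). \tag{4.4}$$

For $a,b\in C$ the left side is zero. So we can choose $p_j$ congruent to $p_j(a)$ for all $a\in C$ with $j\in sf(a)$. If there is no such $a$, then $x_j$ is integer and $p_j$ is arbitrary. Since $B$ is integer, $x^\theta\in B$.

ii) *A sufficient condition.* Let $b$ be any path, with ordered support $j_1,\dots,j_m$ and slack $s=\sigma_b(z)\ge0$. Call $j\in sf(b)$

- *early* if $x_j\in\mathbf Z$ or $p_j\equiv p_j(b)$;
- *late* if $x_j\in\mathbf Z$ or $p_j\equiv p_j(b)-s$.

Put $q_i=\pi_{\alpha(b)}+x_{j_1}+\dots+x_{j_i}$, so that $q_m-s=\pi_{\beta(b)}+r(b)$. If $j_i$ is early, then $x_{j_i}^\theta=\lfloor q_i+\theta\rfloor-\lfloor q_{i-1}+\theta\rfloor$. If $j_i$ is late, the same holds with $q_i-s$ and $q_{i-1}-s$.

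Suppose that, for some $0\le t\le m$, the elements $j_1,\dots,j_t$ are early and the remaining ones are late. Then the sum telescopes to

$$\sigma_b(z^\theta)=\lfloor q_t+\theta\rfloor-\lfloor q_t-s+\theta\rfloor\ge0. \tag{4.5}$$

For $b\in C$ all elements are early and $s=0$. Hence the paths of $C$ are tight at $z^\theta$.

iii) *Feasibility.* Fix $\theta$, and suppose that some path is violated at $z^\theta$. Choose a violated path $b$ with $\tau(b)$ least, and let $a\in C$. A reduction of $a,b$ would satisfy

$$\sum\sigma_{c_t}(z^\theta)\le\sigma_b(z^\theta)<0,\qquad \sum\tau(c_t)<\tau(b).$$

It would thus contain a violated path with smaller $\tau$. Hence $b$ splices with every path of $C$.

By (4.5), some element of $sf(b)$ is not early. Let $j$ be the first one. Then $x_j\notin\mathbf Z$, so $j\in sf(a)$ for some $a\in C$. Let $c,d$ be the splices of $a,b$ at $j$, named as in (S). One of them is violated, and so has $\tau$-value at least $\tau(b)$. Since $\tau(c)+\tau(d)\le\tau(b)$, the other lies in $C$.

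If $d\in C$, then (4.4) with $a,b$ exchanged gives $p_j(b)\equiv p_j(a)$, so that $j$ would be early. Therefore $c\in C$, and $c$ splices with both $a$ and $b$. By Lemma 4.2, $f(c)_{\ge i}=f(b)_{\ge i}$ for all $i\ge_bj$. As $\beta(c)=\beta(b)$, (4.3) yields

$$p_i\equiv p_i(c)\equiv p_i(b)-\sigma_b(z)\qquad(i\ge_bj).$$

So $j$ and all its successors in $b$ are late. Now (4.5) contradicts the choice of $b$.

Finally, let $a$ be tight at $z$. Then $\sigma_a(z^\theta)$ is a nonnegative, periodic, right-continuous step function of $\theta$ with mean $\sigma_a(z)=0$. It therefore vanishes identically. ∎

## 5. Proof of the theorems

**Proof of Theorem 2.4 a).** Let $x$ be optimal, and choose $\pi$ with $z=(x,\pi)$ feasible. By duality, $g$ is the sum of a vector of $N(x)$ and a nonnegative combination of vectors $f(K)$ with $f(K)x=r(K)$. All paths of such a circuit are tight, and their gradients add up to $(f(K),0)$. Thus Lemma 4.1 applies to $\gamma=(g,0)$. It gives a core $C$ and a representation (4.1) supported on $C$. Its $T$-component says that $y$ is a circulation in $(T,C)$.

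Paths of $C$ do not clash, so their nonzero entries at $j$ have a common sign $\varepsilon_j$. For a vector $\varphi$ on the arcs of $G_C$, put

$$(E\varphi)_j=\varepsilon_j\,\varphi(j^{\rm in},j^{\rm out}),$$

and put $(E\varphi)_j=0$ if $j$ does not occur in $C$. Let $\Phi$ be the set of nonnegative circulations $\varphi$ in $G_C$ with $g-E\varphi\in N(x)$. Sending $y_a$ along the trace of each $a$ shows that $\Phi\ne\emptyset$. The condition on $g-E\varphi$ amounts to integer bounds on single arcs. Hence $\Phi$ has an integer vertex $\varphi^*$. Put $\nu^*=g-E\varphi^*$ and $J=s\nu^*$.

Repeatedly subtract from $\varphi^*$ the largest possible multiple of a directed circuit. This gives $\varphi^*=\sum m_i\zeta_i$, with positive integers $m_i$ and incidence vectors $\zeta_i$ of circuits. Each circuit has an arc used by no later one, so the $\zeta_i$ are linearly independent. By Lemma 4.3, $E\zeta_i=f(K_i)$ for a directed circuit $K_i$ of tight paths. Thus

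$$g=\sum_im_if(K_i)+\sum_{j\in J}\nu_j^*\chi_j.$$

This is an integer dual solution that uses only inequalities tight at $x$, so it is optimal.

Suppose that $\sum\lambda_if(K_i)+\sum_{j\in J}\mu_j\chi_j=0$. Then $\psi=\sum\lambda_i\zeta_i$ satisfies flow conservation and vanishes outside the support of $\varphi^*$, and $E\psi$ vanishes outside $J$. So $\varphi^*\pm\eta\psi\in\Phi$ for small $\eta>0$. Since $\varphi^*$ is a vertex, $\psi=0$. Hence $\lambda=0$, and then $\mu=0$.

Shrinking $B$ preserves Definition 2.1, so a) is proved. For integer data, $P$ is an integer polyhedron because a tdi system with integer right-hand side defines one [5, 11]. ∎

**Proof of Theorem 2.4 c).** By Lemma 4.4 it suffices to show that $P$ is roundable. Let $(x,\pi)$ be feasible. Then $(x,x,\pi)$ is feasible for the split system. Keeping $\pi$ fixed, choose a feasible point $(x',x'',\pi)$ with

$$\lfloor x\rfloor\le x'\le x\le x''\le\lceil x\rceil$$

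that maximizes $\sum_j(x''_j-x'_j)$. A noninteger $x'_j$ cannot be lowered, and a noninteger $x''_j$ cannot be raised. So the corresponding element lies in the support of a tight path. The split system is a monotone splicing system, and Lemma 4.5 gives feasible points $(x'^\theta,x''^\theta,\pi^\theta)$ at which all tight paths stay tight.

We claim that $x_j'^{\,\theta}\le x_j''^{\,\theta}$ for all $j$ and $\theta$. Both numbers lie between $\lfloor x_j\rfloor$ and $\lceil x_j\rceil$. If $x'_j$ is integer, it equals $\lfloor x_j\rfloor$, and if $x''_j$ is integer, it equals $\lceil x_j\rceil$. In either case the claim holds. Otherwise there are tight paths $a,b$ with $f_j(a)=1$ and $f_j(b)=-1$, and the claim follows from (2.2).

For $x_j\notin\mathbf Z$, let $I'$ and $I''$ be the sets of $\theta$ at which $x_j'^{\,\theta}$, respectively $x_j''^{\,\theta}$, equals $\lceil x_j\rceil$. They are half-open intervals of the circle, where $I'$ may be empty and $I''$ may be the whole circle. Their lengths are $x'_j-\lfloor x_j\rfloor$ and $x''_j-\lfloor x_j\rfloor$, and $I'\subseteq I''$ by the claim. Choose a half-open interval of length $x_j-\lfloor x_j\rfloor$ between them, and let $-p_j$ be its end. For integer $x_j$ choose any phase.

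With these phases, $x'^\theta\le x^\theta\le x''^\theta$. Hence $x^\theta\in B$, and

$$\sigma_a(x^\theta,\pi^\theta)\ge\hat\sigma_a(x'^\theta,x''^\theta,\pi^\theta)\ge0\qquad(a\in A).$$

Thus $x^\theta\in P$ for all $\theta$. ∎

**Proof of Theorem 2.4 b).** After sign changes we may take $O=\mathbf R^U_+$. We pass to a monotone system, much as one does for ideal $0,\pm1$ matrices [10, 17].

Fix $x\in P$, and put $e=\lfloor x\rfloor$ and $B_0=\{y:e\le y\le\lceil x\rceil\}\subseteq B$. The *relaxed system* has the box $B_0$, the vectors $f^+(a)$ with the inherited orders, and the integers $r(a)+f^-(a)e$. Denote its slacks by $\sigma_a^+$ and its solution set by $P^+$. For $y\in B_0$,

$$\sigma_a(v,\pi)\le\sigma^+_a(y,\pi)\qquad\text{whenever } e\le v\le y. \tag{5.1}$$

In particular $x\in P^+$. For any set of paths without clashes, a single $v$ gives equality in (5.1) for all of them: take $v_j=e_j$ if one of the paths has entry $-1$ at $j$, and $v_j=y_j$ otherwise.

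i) *The relaxed system is a splicing system with the same weights.* If $a,b$ splice, their splices still satisfy (S), because positive and negative parts are additive in the absence of clashes. If $a,b$ is reducible, take a reduction $c_1,\dots,c_m$ of least total weight. Two clashing members would form a reducible pair, and substituting its reduction would lower the weight. So the $c_t$ do not clash. For $y\in B_0$, choose $v$ with equality in (5.1) for all $c_t$. Then

$$\sum\sigma^+_{c_t}(y,\pi)=\sum\sigma_{c_t}(v,\pi)\le\sigma_a(v,\pi)+\sigma_b(v,\pi)\le\sigma_a^+(y,\pi)+\sigma_b^+(y,\pi),$$

so (R) is preserved.

ii) *$P^+\subseteq P+O$.* Let $(y,\pi)$ be feasible for the relaxed system. Suppose that no $(v,\pi)$ with $e\le v\le y$ is feasible for the original one. By Farkas' lemma there is $\mu\in\mathbf R_+^A$ with

$$\sum_a\mu_a\sigma_a(v,\pi)\le-1\qquad\text{for all } e\le v\le y. \tag{5.2}$$

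Choose such a $\mu$ minimizing $\sum\omega(a)\mu_a$. The minimum exists because $\omega>0$. If two paths in the support of $\mu$ clashed, we could replace a small multiple of them by the same multiple of a reduction. This would preserve (5.2) and lower the weight. So the support has no clashes, and for a suitable $v$ the left side of (5.2) equals $\sum\mu_a\sigma_a^+(y,\pi)\ge0$. This is a contradiction.

The relaxed system is monotone, hence separable, so $P^+$ is roundable by the proof of c). Choose phases with $x^\theta\in P^+$ for all $\theta$. For every $w\ge x$, the same phases give $w^\theta\ge x^\theta$, and thus $w^\theta\in P+O$ by ii). Since $x\in P$ was arbitrary, $P+O$ is roundable, and Lemma 4.4 applies. ∎

**Proof of Theorem 2.5.** Let $c,d$ be the switches of $a,b$ at $j$. If $i\in sf(c)\cap sf(d)$, then $i\in sf(a)\cap sf(b)$ by (G3). Conditions (G1) and (G2), applied to $c$ and to $d$, leave three cases:

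$$\begin{aligned}
&i=j, && f_i(a)=f_i(b)=f_i(c)=f_i(d);\\
&i<_aj,\ i<_bj, && f_i(c)=f_i(a),\ f_i(d)=f_i(b);\\
&i>_aj,\ i>_bj, && f_i(c)=f_i(b),\ f_i(d)=f_i(a).
\end{aligned} \tag{5.3}$$

i) *Splicing.* Put

$$\omega(a)=n+1+\sum_if_i(a)+\frac{|sf(a)|}{2n+1}>0.$$

Suppose that $a,b$ is not reducible, and let $j$ be any common element. Since $\sigma_c+\sigma_d\le\sigma_a+\sigma_b$ on $B$, we must have $\omega(c)+\omega(d)\ge\omega(a)+\omega(b)$. By (G4) and $2n/(2n+1)<1$, this forces $f(c)+f(d)=f(a)+f(b)$.

Together with (G3), this equation shows that no element lies in more of the supports of $c,d$ than of $a,b$. The weight inequality then forces the two counts to be equal for every element, and the weights to balance.

Every common element of $a,b$ therefore falls under (5.3). In particular $f_j(a)=f_j(b)$, and since $j$ was arbitrary, $a,b$ do not clash. An element $i\in sf(a)\setminus sf(b)$ occurs in exactly one of $c,d$, with entry $f_i(a)$. By (G2) it cannot occur in $d$ if $i<_aj$, nor in $c$ if $i>_aj$. The elements of $sf(b)\setminus sf(a)$ are treated symmetrically. So $c,d$ satisfy (S).

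ii) *Separability.* Assume that the system is cancellation-free, and let $c,d$ be the switches of any $a,b$ at $j$. If $a,b$ clash at $j$, then (G2) gives $f_j(c)=f_j(d)=0$. For every $i\ne j$, and also for $i=j$ if there is no clash at $j$, we claim that

$$f_i^+(c)+f_i^+(d)\le f_i^+(a)+f_i^+(b),\qquad f_i^-(c)+f_i^-(d)\ge f_i^-(a)+f_i^-(b). \tag{5.4}$$

If $i\in sf(c)\cap sf(d)$, this follows from (5.3). Otherwise the left sides are the positive and negative parts of $f_i(c)+f_i(d)$. Then (G4) gives the first inequality, and it gives the second unless $a,b$ clash at $i$. In that case the second inequality is the definition of cancellation-freeness. This proves (5.4). In type 2 both inequalities are equations, because $f(c)+f(d)=f(a)+f(b)$.

Two paths of the split system share a copy of $j$ exactly when $f_j(a)=f_j(b)\ne0$. Give them the same switches $c,d$. Then (G1) and (G2) are inherited, (G3) follows from (5.3), and (G4) follows from (5.4). So the split system is a switching system of the same type, and by i) it is a splicing system.

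Finally, let $f_j(a)=1$ and $f_j(b)=-1$. By (5.4) and $f_j(c)=f_j(d)=0$, every feasible point of the split system satisfies

$$\hat\sigma_a+\hat\sigma_b-(x'_j-x''_j)\ge\hat\sigma_c+\hat\sigma_d\ge0.$$

This is (2.2). ∎

**Remark 5.1.** For switching systems that are not separable, we have proved a) and b) of Theorem 2.4, but not the ICP of $P$ itself. We do not know whether every such polyhedron has the integer decomposition property. By 3.5, a proof would have to use more of Gröflin's axioms than Definition 2.1 retains.

## References

[1] S. Baum and L. E. Trotter, Integer rounding and polyhedral decomposition for totally unimodular systems, in: *Optimization and Operations Research*, Springer, 1978, 15–23.

[2] W. Bruns, J. Gubeladze, M. Henk, A. Martin and R. Weismantel, A counterexample to an integer analogue of Carathéodory's theorem, *J. Reine Angew. Math.* **510** (1999), 179–185.

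[3] K. Cameron and J. Edmonds, Coflow polyhedra, *Discrete Math.* **101** (1992), 1–21.

[4] P. Chervet, R. Grappe and L.-H. Robert, Box-total dual integrality, box-integrality, and equimodular matrices, *Math. Programming* **188** (2021), 319–349.

[5] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* **1** (1977), 185–204.

[6] A. Gaillard, Switchdec polyhedra, *Discrete Appl. Math.* **76** (1997), 141–163.

[7] D. Gijswijt and G. Regts, Polyhedra with the integer Carathéodory property, *J. Combin. Theory Ser. B* **102** (2012), 62–70.

[8] H. Gröflin, Path-closed sets, *Combinatorica* **4** (1984), 281–290.

[9] H. Gröflin, On switching paths polyhedra, *Combinatorica* **7** (1987), 193–204.

[10] B. Guenin, Perfect and ideal 0, ±1 matrices, *Math. Oper. Res.* **23** (1998), 322–338.

[11] A. J. Hoffman, A generalization of max flow-min cut, *Math. Programming* **6** (1974), 352–359.

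[12] J.-P. W. Kappmeier, J. Matuschke and B. Peis, Abstract flows over time: a first step towards solving dynamic packing problems, arXiv:1211.2177.

[13] W. G. Madow, On the theory of systematic sampling, II, *Ann. Math. Statist.* **20** (1949), 333–354.

[14] M. Martens and S. T. McCormick, A polynomial algorithm for weighted abstract flow, in: *Integer Programming and Combinatorial Optimization*, Springer, 2008, 97–111.

[15] J. Matuschke, Decomposition of probability marginals for security games in max-flow/min-cut systems, arXiv:2211.04922.

[16] J. Matuschke, Decomposing probability marginals beyond affine requirements, arXiv:2311.03346.

[17] P. Nobili and A. Sassano, (0, ±1) ideal matrices, *Math. Programming* **80** (1998), 265–281.

[18] A. Sebő, Path partitions, cycle covers and integer decomposition, in: *Graph Theory, Computational Intelligence and Thought*, Springer, 2009, 183–199.
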